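\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RSS}{\operatorname{RSS}}

\title{Tight Sample Complexity for Testing an Edge\\ across Many Sparse Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bong and Kuchibhotla applied their sub-Weibull concentration inequalities to a graphical model problem with $m$ groups, $q$ variables and $n$ observations per group. They showed that its leading error term vanishes when $m+\log q=o(n)$. We determine how much data any procedure needs, for Gaussian groups whose precision matrices are well conditioned and share a graph of degree at most $s\ge2$. Suppose that $q\ge s^\gamma$ for a fixed $\gamma>2$ and $n\ge12s$. If also $n\ge s\log q$, the smallest sum of squared partial correlations at which a given edge can be detected has order
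\[
\frac{\sqrt m}{n}+\frac{s^{3/2}\sqrt{m\log q}}{n^2}+\frac{s^2\log^2q}{n^2}.
\]
With sufficiently many groups, the parametric rate therefore needs only $n\gtrsim s^{3/2}\sqrt{\log q}$, whereas one graph needs $n\gtrsim s^2\log^2q$. For bounded $s$, the common graph can be identified down to a vanishing signal level if and only if $\sqrt{m\log q}+\log q=o(n)$. The optimal test uses exhaustive search. A polynomial-time test attains the parametric rate when $n\gtrsim s^2\log^4(mnq)$, and under the planted clique hypothesis the exponent $2$ cannot in general be lowered.

\medskip\noindent
\textbf{Keywords:} sample complexity; minimax lower bound; Gaussian graphical model; generalized Bernstein--Orlicz norm; planted clique.
\end{abstract}

\section{Introduction}

Sample size requirements in high-dimensional inference are usually derived from a concentration inequality for a remainder term. Such a requirement describes the problem itself only when a lower bound over all procedures matches it. For a single Gaussian graphical model with $q$ variables and degree $s$, the matching bound was found by Ren, Sun, Zhang and Zhou \cite{RSZZ}. If $q\ge s^\gamma$ with $\gamma>2$, an edge weight can be estimated at the rate $n^{-1/2}$ exactly when $n\gtrsim s^2\log^2q$.

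Many studies provide $m$ groups of observations, from different sessions or subjects, that share a graph but have different edge weights. The errors are then sums over groups of squared estimation errors, and their tails have several regimes. In \cite{BK}, Bong and Kuchibhotla proved concentration inequalities for sums of variables with finite generalized Bernstein--Orlicz (GBO) norms \cite{KC} and applied them in this setting. Let $\widehat\Sigma^{(l)}$ be the sample covariance matrix of $n$ sub-Gaussian vectors from group $l$. Their Theorem 3.1 states that, with probability at least $1-e^{-\nu}$,
\begin{equation}\label{eq:BK}
\sum_{l=1}^m\big(\widehat\Sigma^{(l)}_{ij}-\Sigma^{(l)}_{ij}\big)^2\lesssim\frac mn+\mathcal B(n,\nu),
\qquad
\mathcal B(n,\nu):=\frac{\sqrt{m\nu}+\nu}{n}+\frac{\nu^2}{n^2}.
\end{equation}
The maximum of the left side over $i,j$ is the leading error of a method for identifying the common graph, and it vanishes when $m+\log q=o(n)$. The accompanying lower bound in \cite{BK} concerns the tail of this one statistic. It leaves open how much data other methods need.

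The basic task is to test whether a given edge is absent from all $m$ graphs, against the alternative that its squared partial correlations sum to at least $r$. If the rest of the graph is known, the critical value of $r$ has order $\sqrt m/n$, which we call the parametric rate. The closest earlier work is by Ren, Kang, Fan and Lv \cite{RKFL}. Their chi-based test attains this rate when
\begin{equation}\label{eq:RKFL}
n\gg s^2(m+\log q)^2 .
\end{equation}
Their lower bound on the sample size concerns a different test, which sums the edge weights and presupposes that the relative signs are known. That test, and the simultaneous version of Liu, Bong, Ren, Smith and Kass \cite{LBRSK}, are analysed under conditions that imply $n\gg s^2m$ for vector data. We know of no earlier determination of the sample size needed for the sum of squares.

In this paper, we find the critical value $r^*(\nu)$ at error probability $e^{-\nu}$ for every number of groups. We assume Gaussian data with well-conditioned precision matrices, $s\ge2$, $n\ge12s$ and $q\ge s^\gamma$. When $2\le\nu\le n$ and $s\log q\le n$, the answer can be written through the function in \eqref{eq:BK}:
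\begin{equation}\label{eq:intro}
r^*(\nu)\asymp\mathcal B(n,\nu)+\frac{s^2}{n^2}\,\mathcal B(s,s\log q).
\end{equation}
The term $m/n$, which causes the condition $m=o(n)$, can thus be avoided. The rest of \eqref{eq:BK} is a barrier for every procedure, and it occurs twice. The second copy is the cost of not knowing the graph. In it, $s$ acts as the sample size and $s\log q$ as the deviation level. Its sub-Weibull part is the single-graph barrier of \cite{RSZZ}, and its sub-Gaussian part is a new barrier. In this range, \eqref{eq:RKFL} is replaced by the necessary and sufficient condition
\[
n\gtrsim s^{3/2}\sqrt{\log q}+\frac{s^2\log^2q}{\sqrt m}.
\]
Additional groups therefore lower the requirement on each group, eventually from exponent $2$ to exponent $3/2$ in $s$. We also show that, under the planted clique hypothesis, polynomial-time tests cannot in general achieve an exponent below $2$.

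Two ingredients are specific to this problem. The lower bound hides a random set of variables inside a random set of groups. The upper bound selects conditioning variables so as to control the sum of the \emph{squared} excess residual variances. The other ideas are borrowed. We use the second moment method \cite{IS}, with priors that combine the single-sample constructions of \cite{RSZZ,CG} and the planted submatrix structure of \cite{BI}. Conditioning on the union of two selected sets is the double selection of \cite{BCH}. The greedy analysis follows \cite{DK}, and the passage from a planted clique to a Gaussian matrix follows \cite{MW,BBH}. Computational barriers for linear functionals of a single sparse regression are studied in \cite{XH}.

\section{Main Results}\label{sec:main}

For each $l\in[m]$ we observe $n$ independent copies of $X^{(l)}\sim N_q(0,\Sigma^{(l)})$, independently across groups. Write $\Omega^{(l)}=(\omega^{(l)}_{ij})$ for the inverse of $\Sigma^{(l)}$. The partial correlations of a pair $i\ne j$ form the vector
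\[
\rho_{ij}=\big(\rho^{(l)}_{ij}\big)_{l=1}^m,\qquad
\rho^{(l)}_{ij}=-\omega^{(l)}_{ij}\Big/\sqrt{\omega^{(l)}_{ii}\omega^{(l)}_{jj}} .
\]
The common graph has edge set $E=\{\{i,j\}:\rho_{ij}\ne0\}$, and $\mathcal N_i$ is the neighbourhood of $i$ in it. Fix $\kappa>1$. Let $\mathcal G$ be the class of models in which every $\Sigma^{(l)}$ has its spectrum in $[1/\kappa,\kappa]$ and $\max_i|\mathcal N_i|\le s$.

A test \emph{succeeds at $(r,\nu)$} if both of its error probabilities are at most $e^{-\nu}$, uniformly over $\mathcal G$, for
\[
H_0:\rho_{12}=0\qquad\text{against}\qquad H_1:\|\rho_{12}\|_2^2\ge r .
\]
Tests may be randomized and may depend on $s$, $\kappa$ and $\nu$. Let $r^*(\nu)$ be the infimum of the $r$ for which some test succeeds at $(r,\nu)$. No minimal strength is assumed for the other edges.

\medskip\noindent
\textbf{Notation.} The positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$ and $\lesssim$, depend only on $\kappa$, and also on $\gamma$ where $q\ge s^\gamma$ is assumed. We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector and for the $L_p$ norm of a scalar random variable.

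\subsection{Optimal Separation Bound}

Define
\[
\Gamma(u):=s\sqrt{mu}+u\min\{u,n\},\qquad
R(\nu):=\frac{\sqrt{m\nu}+\nu}{n}+\frac{\Gamma(s\log q)}{n^2}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$, $2\le s<q$, $n\ge12s$ and $\nu\ge2$. Then
\begin{equation}\label{eq:upper}
r^*(\nu)\le C(\kappa)\min\{m,R(\nu)\}.
\end{equation}
If in addition $q\ge s^\gamma$ for some $\gamma>2$, then
\begin{equation}\label{eq:lower}
r^*(\nu)\ge c(\kappa,\gamma)\min\{m,R(\nu)\}.
\end{equation}
\end{theorem}

The minimum with $m$ appears because $\|\rho_{12}\|_2^2<m$ in every model. When $\nu\le n$ and $s\log q\le n$, we have $R(\nu)\le Cm$, and the theorem reduces to \eqref{eq:intro}.

The term $s^{3/2}\sqrt{m\log q}/n^2$ comes from the following alternative. Variables $1$ and $2$ are marginally independent in all groups. In about $\sqrt{ms\log q}$ randomly chosen groups, both are weakly correlated with the same $s-1$ randomly chosen variables. This creates a partial correlation of order $\sqrt s/n$ in each chosen group, yet the data cannot be reliably distinguished from white noise. The term is at most $m/n+s^2\log^2q/n^2$, so it becomes visible only after $m/n$ has been removed.

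\subsection{Optimal Sample Size}

Taking $\nu=2$ in Theorem~\ref{thm:main} gives the sample size needed for the parametric rate.

\begin{corollary}\label{cor:size}
Let $s\ge2$, $q\ge s^\gamma$ with $\gamma>2$, and $n\ge s\max\{12,\log q\}$. For every $m\ge1$,
\[
r^*(2)\asymp\frac{\sqrt m}{n}\Big(1+\frac{n^*}{n}\Big),
\qquad
n^*:=s^{3/2}\sqrt{\log q}+\frac{s^2\log^2q}{\sqrt m}.
\]
\end{corollary}

For $m=1$ this is the threshold of \cite{RSZZ}. The order of $n^*$ decreases until $m$ reaches $s\log^3q$ and is constant from then on. By comparison, \eqref{eq:RKFL} grows quadratically in $m$.

\subsection{Polynomial-Time Tests}

The test behind \eqref{eq:upper} examines up to $q^{2s}$ pairs of sets. We next ask what can be done in time polynomial in $mnq$. Real arithmetic, evaluation of standard functions, and Gaussian and uniform sampling are counted as unit operations. We use the following form of the planted clique hypothesis; see \cite{MW,BBH}.

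\medskip\noindent
\textbf{(PC)} Fix $\gamma>2$. Consider the random graph $G(2m,1/2)$, and the same graph with a clique planted on $\lfloor m^{1/\gamma}\rfloor$ uniformly chosen vertices. No randomized polynomial-time algorithm distinguishes the two with error probabilities summing to at most $1/2$ for all large $m$.

\begin{theorem}\label{thm:poly}
\begin{enumerate}
\item[(i)] Let $2\le s<q$, $\lambda=\log(mnq)$ and $n\ge C(\kappa)s\lambda^2$. A polynomial-time test succeeds at $(r,2)$ with
\[
r=C(\kappa)\frac{\sqrt m}{n}\Big(1+\frac{s^2\lambda^4}{n}\Big).
\]
\item[(ii)] Fix $3/2<\beta<2$, $0<\eta<2-\beta$ and $2<\gamma<2(3-\beta-\eta)$. Let $q=m+2$, $s=\lfloor m^{1/\gamma}\rfloor$ and $n=\lceil s^\beta\rceil$. Then $r^*(2)\asymp\sqrt m/n$ as $m\to\infty$. Under (PC), however, no randomized polynomial-time test succeeds at $(s^\eta\sqrt m/n,\,2)$ for all large $m$.
\end{enumerate}
\end{theorem}

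Along the sequences in (ii), the test in (i) loses the factor $s^{2-\beta}$, up to logarithms. Since $\eta$ may be arbitrarily close to $2-\beta$, the power of $s$ in (i) cannot be lowered under (PC).

\section{Application}\label{sec:app}

We return to the identification of the whole common graph, which motivates Section 3 of \cite{BK}. Let $r^*_E$ be the infimum of the $r$ for which some estimator $\widehat E$ satisfies
\[
\Pr\Big[\big\{\{i,j\}:\|\rho_{ij}\|_2^2\ge r\big\}\subseteq\widehat E\subseteq E\Big]\ge1-e^{-2}
\]
throughout $\mathcal G$. Such an estimator reports no false edge and finds every edge of strength at least $r$.

\begin{theorem}\label{thm:graph}
Let $m\ge1$, $s\ge2$, $n\ge12s$ and $q\ge s^\gamma$ with $\gamma>2$. Then
\[
r^*_E\asymp\min\Big\{m,\ \frac{\sqrt{m\log q}+\log q}{n}+\frac{\Gamma(s\log q)}{n^2}\Big\}.
\]
Along any sequence of such problems with $\kappa$ and $\gamma$ fixed, $r^*_E\to0$ if and only if
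\begin{equation}\label{eq:complexity}
\sqrt{m\log q}+s\log q+s^{3/4}(m\log q)^{1/4}=o(n).
\end{equation}
\end{theorem}

The condition $m+\log q=o(n)$ of \cite{BK} does not involve the degree, so the natural comparison is with bounded $s$. Then \eqref{eq:complexity} becomes
\[
\sqrt{m\log q}+\log q=o(n).
\]
The requirement $\log q=o(n)$ obtained in \cite{BK} is thus necessary for every method. The admissible number of groups can be raised from $o(n)$ to $o(n^2/\log q)$, and no further. This is consistent with the tightness of \eqref{eq:BK}, because our estimator does not need the left side of \eqref{eq:BK} to vanish.

\section{Discussion}

We determined the order of the minimax separation for an edge across many sparse Gaussian graphs, and with it the sample complexity of identifying their common graph. The sub-Gaussian and sub-Weibull$(1/2)$ regimes of \eqref{eq:BK} both give lower bounds for all procedures.

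The lower bounds extend to any class of distributions that contains $\mathcal G$. The upper bounds use Gaussianity to centre the statistic of each group exactly, which is why $m$ is unrestricted. We have not proved them for the general sub-Gaussian data allowed in \eqref{eq:BK}, or for the temporally dependent data of \cite{LBRSK}.

Two further questions remain. The lower bound \eqref{eq:lower} assumes $q\ge s^\gamma$, and the rate may be different when $q<s^2$. Also, Theorem~\ref{thm:poly}(ii) treats one family of parameter sequences, so the polynomial-time rate is not determined for every relation among $m$, $q$ and $s$.

\section{Proofs}

\subsection{Preliminary Lemmas}

The first lemma is the upper bound in Theorem 2.1 of \cite{BK} for $\alpha\in\{1/2,1\}$. We have expressed the GBO norms through moments (Proposition A.4 of \cite{KC}) and applied Markov's inequality with $p=u$. The other lemmas are proved in Section~\ref{sec:lemmas}.

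\begin{lemma}[\cite{BK}]\label{lem:gbo}
Let $\alpha\in\{1/2,1\}$ and $b,b'\in[0,\infty)^m$. Let $Y_1,\dots,Y_m$ be independent and centred, with $\|Y_l\|_p\le b_l\sqrt p+b'_lp^{1/\alpha}$ for all $p\ge1$. For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\Big|\sum_lY_l\Big|\le C\big(\sqrt u\,\|b+b'\|_2+u^{1/\alpha}\|b'\|_\infty\big).
\]
\end{lemma}

For disjoint $S,J\subseteq[q]\setminus\{i\}$, put
\[
\Delta_i^{(l)}(S,J)=\Var\big(X_i^{(l)}\mid X_S^{(l)}\big)-\Var\big(X_i^{(l)}\mid X_{S\cup J}^{(l)}\big),
\qquad
\Delta_i^{(l)}(S)=\Var\big(X_i^{(l)}\mid X_S^{(l)}\big)-\frac1{\omega_{ii}^{(l)}} .
\]
The excess variance $\Delta_i^{(l)}(S)$ is nonincreasing in $S$ and vanishes when $S\supseteq\mathcal N_i$. Hence
\begin{equation}\label{eq:markov}
\Delta_i^{(l)}(\mathcal N_i,J)=0,\qquad\Delta_i^{(l)}(S,\mathcal N_i\setminus S)=\Delta_i^{(l)}(S).
\end{equation}
We drop the index $l$ in statements about one group.

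\begin{lemma}\label{lem:pop}
(a) $\Delta_i(S,J)\asymp\sum_{j\in J}\Delta_i(S,\{j\})$.

(b) Let $S_i\subseteq[q]\setminus\{i\}$ for $i=1,2$. Let $\tilde\rho$ be the conditional correlation of $X_1$ and $X_2$ given the variables in $(S_1\cup S_2)\setminus\{1,2\}$. Then $|\tilde\rho-\rho_{12}|\le C\{\Delta_1(S_1)+\Delta_2(S_2)\}$.
\end{lemma}

Take a batch of $n'\le n$ observations from one group. Let $\RSS_i(S)$ be the residual sum of squares from regressing variable $i$ on the variables in $S$, without intercept. With $N=n'-|S|$ and $k=|J|$, define
\[
D_i(S,J)=N\Big(1-\frac{\RSS_i(S\cup J)}{\RSS_i(S)}\Big)-k .
\]
In particular, $D_i(S,\emptyset)=0$. We use this statistic only when $N\ge\max\{2,2k\}$.

\begin{lemma}\label{lem:one}
The mean $a=\E D_i(S,J)$ satisfies $a\asymp N\Delta_i(S,J)$ and $a\le N$. For $p\ge1$,
\[
\|D_i(S,J)-a\|_p\le C\big(\sqrt{p(k+a)}+\min\{p,N\}\big).
\]
\end{lemma}

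Part (b) of the next lemma is a centred counterpart of \eqref{eq:BK} that allows a signal to be present.

\begin{lemma}\label{lem:sum}
Let $D_1,\dots,D_m$ be independent statistics of the above form, with means $a=(a_1,\dots,a_m)$.

(a) If each has $k=1$ and $u\ge1$, then with probability at least $1-e^{-u}$,
\[
\Big|\sum_lD_l-\|a\|_1\Big|\le\tfrac12\|a\|_1+C(\sqrt{mu}+u).
\]
(b) Suppose each has $k\le s\le n$, and let $(D'_l)$ be an independent copy of $(D_l)$. If $u\ge s$, then with probability at least $1-3e^{-u}$,
\[
\Big|\sum_lD_lD'_l-\|a\|_2^2\Big|\le\tfrac12\|a\|_2^2+C\,\Gamma(u).
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let $n\ge24$, and reserve $n'\ge n/4$ observations in each group. Let sets $S_{i,l}\subseteq[q]\setminus\{i\}$, with $|S_{1,l}\cup S_{2,l}|\le n'/2$, be computed from the other observations. Suppose that for a known $\delta$, throughout $\mathcal G$,
\[
\Pr\Big[\sum_{i=1}^2\sum_{l=1}^m\Delta_i^{(l)}(S_{i,l})^2\le\delta\Big]\ge1-\tfrac12e^{-\nu}.
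\]
Then a test computable in polynomial time from these sets and the reserved data succeeds at $(r,\nu)$ with $r=C\{\delta+(\sqrt{m\nu}+\nu)/n\}$.
\end{lemma}

For the lower bounds, let $P_0$ be the law of the data when every $\Sigma^{(l)}=I$, and set $\tau_0=\min\{1/4,(1-1/\kappa)^2\}$.

\begin{lemma}\label{lem:mix}
Let $w$ be a fixed unit vector, and let $h_1,\dots,h_m$ be random vectors orthogonal to $w$ with $\|h_l\|_2^2\le\tau_0$. Let $P_1$ be the mixture law of the data under the prior
\[
\Sigma^{(l)}=I+wh_l^\top+h_lw^\top .
\]
(a) These matrices have spectra in $[1/\kappa,\kappa]$. If $(h'_l)$ is an independent copy of $(h_l)$, then
\[
M:=\E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\E\prod_{l=1}^m\big(1-\langle h_l,h'_l\rangle\big)^{-n}.
\]
(b) Let $z=y(\varepsilon_1+\dots+\varepsilon_H)$ with independent uniform signs, $y\ge0$ and $yH\le1/4$. Then $\E(1-z)^{-n}\le\cosh^H(3ny)$.

(c) Let $\nu\ge2$ and $M\le e^{\nu/2}$. No test rejects with probability at most $e^{-\nu}$ under $P_0$ and has power at least $1-e^{-\nu}$ on a set of prior mass at least $3/4$.
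\end{lemma}

\subsection{Proofs for Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} The alternative is empty when $r=m$, so $r^*(\nu)\le m$.

Split each sample into three batches of size $n'=\lfloor n/3\rfloor\ge\max\{4s,n/4\}$. Let $D_i^{(l)}$ and $D_i'^{(l)}$ be computed from the first and second batch of group $l$. For $i=1,2$, define
\[
T_i(S,J)=\sum_{l=1}^mD_i^{(l)}(S,J)\,D_i'^{(l)}(S,J),
\qquad
\widehat S_i\in\operatorname*{argmin}_{|S|\le s}\ \max_{|J|\le s}T_i(S,J),
\]
where $S$ and $J$ range over disjoint subsets of $[q]\setminus\{i\}$. There are at most $q^{2s}$ pairs for each $i$. Put $u=2s\log q+\nu+3$. With probability at least $1-6q^{2s}e^{-u}\ge1-e^{-\nu}/2$, Lemma~\ref{lem:sum}(b) holds for both nodes and all pairs.

Work on this event. For $S=\mathcal N_i$, all the means vanish by \eqref{eq:markov} and Lemma~\ref{lem:one}, so $\max_JT_i(\mathcal N_i,J)\le C\Gamma(u)$. The definition of $\widehat S_i$ then gives $T_i(\widehat S_i,\mathcal N_i\setminus\widehat S_i)\le C\Gamma(u)$. For this pair the means are of order $n\Delta_i^{(l)}(\widehat S_i)$, again by \eqref{eq:markov}. The lower estimate in Lemma~\ref{lem:sum}(b) yields
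\[
\sum_l\Delta_i^{(l)}(\widehat S_i)^2\le C\,\Gamma(u)/n^2 .
\]
The function $\Gamma$ is increasing and $\Gamma(2x)\le4\Gamma(x)$, so $\Gamma(u)\le C\{\Gamma(s\log q)+\Gamma(\nu)\}$. Also $\Gamma(\nu)\le n(\sqrt{m\nu}+\nu)$. Lemma~\ref{lem:test}, applied with $S_{i,l}=\widehat S_i$ and the third batch, proves \eqref{eq:upper}.

\medskip\noindent
\textbf{Lower bound.} Put $d=s-1$, $\Lambda=\log(1+q/s^2)$ and, for the rest of this proof, $u=s\log q$. Since $(1-2/\gamma)\log q\le\Lambda\le\log q$, we have $cu\le d\Lambda\le u$. It suffices to prove $r^*(\nu)\ge c\min\{m,x\}$ for each of
\[
x=\frac{\sqrt{m\nu}+\nu}{n},\qquad x=\frac{u\min\{u,n\}}{n^2},\qquad x=\frac{s\sqrt{mu}}{n^2}.
\]

\emph{First term.} Take $w=e_1$ and $h_l=\varepsilon_l\sqrt\tau\,e_2$, with independent uniform signs and
\begin{equation}\label{eq:tau}
\tau=\min\Big\{\tau_0,\ \frac1{6n}\max\Big(\sqrt{\frac\nu m},\frac\nu m\Big)\Big\}.
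\end{equation}
These models lie in $\mathcal G$ and have $\|\rho_{12}\|_2^2=m\tau$. Lemma~\ref{lem:mix}(a,b) and the inequality $\log\cosh y\le\min\{y,y^2/2\}$ give $M\le\cosh^m(3n\tau)\le e^{\nu/2}$. Part (c) gives $r^*(\nu)\ge m\tau$, which is the required bound.

\emph{A prior for the other two terms.} Let $S$ be a uniform $d$-subset of $\{3,\dots,q\}$. Let $\zeta_l$ be Bernoulli$(\pi_l)$ and let $\varepsilon_{jl}$ be uniform signs, all independent. For $\tau\le\tau_0$, take
\[
w=\frac{e_1-e_2}{\sqrt2},\qquad h_l=\zeta_l\sqrt{\frac\tau d}\sum_{j\in S}\varepsilon_{jl}e_j .
\]
All edges lie within $S\cup\{1,2\}$, so the degree is at most $s$ and the models lie in $\mathcal G$. If $\zeta_l=1$, the conditional covariance matrix of the first two variables given the rest has diagonal entries $1-\tau/2$ and off-diagonal entries $\tau/2$. Therefore
\begin{equation}\label{eq:signal}
\|\rho_{12}\|_2^2\ge\frac{\tau^2}{4}\sum_l\zeta_l .
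\end{equation}
Let $H=|S\cap S'|$ for an independent copy $S'$. Conditioning on $S$ and $S'$, Lemma~\ref{lem:mix}(a,b) gives
\begin{equation}\label{eq:second}
M\le\E\prod_{l=1}^m\Big\{1+\pi_l^2\big(\cosh^H(3n\tau/d)-1\big)\Big\}.
\end{equation}
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \cite[Theorem 4]{Hoe}. Since $q/(q-2)\le(s+1)/(s-1)$,
\[
\E e^{\Lambda H}\le\Big(1+\frac d{q-2}\cdot\frac q{s^2}\Big)^d\le\exp\Big(\frac{(s-1)(s+1)}{s^2}\Big)\le e\le e^{\nu/2}.
\]
Thus Lemma~\ref{lem:mix}(c) applies whenever the product in \eqref{eq:second} is at most $e^{\Lambda H}$.

\emph{Second term.} Let $\pi_l=1$ for $l\le k$ and $\pi_l=0$ otherwise, where
\[
(k,\tau)=
\begin{cases}
\big(1,\ d\Lambda/(3n)\big),&d\Lambda\le3n\tau_0,\\[2pt]
\big(\min\{m,\lfloor d\Lambda/(3n\tau_0)\rfloor\},\ \tau_0\big),&d\Lambda>3n\tau_0 .
\end{cases}
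\]
The product is at most $\exp(3nk\tau H/d)\le e^{\Lambda H}$. By \eqref{eq:signal}, $r^*(\nu)\ge k\tau^2/4$. This is at least $cu^2/n^2$ in the first case and at least $c\min\{m,u/n\}$ in the second. Either bound suffices.

\emph{Third term.} If $m<d\Lambda$, then $s\sqrt{mu}\le su\le u\min\{u,n\}$, and the second term covers it. If $md\Lambda<256$, then $s\sqrt{mu}/n^2\le C/n$, and the first term covers it. Otherwise choose
\[
\pi_l=\pi:=\sqrt{d\Lambda/m}\le1,\qquad\tau=\tau_0\sqrt d/n\le\tau_0 .
\]
Then $3n\tau/d\le d^{-1/2}$. Since $H\le d$, we have $\cosh^H(3n\tau/d)\le e^{H/(2d)}\le1+H/d$. The product in \eqref{eq:second} is therefore at most $\exp(m\pi^2H/d)=e^{\Lambda H}$.

Because $m\pi\ge16$, Chebyshev's inequality shows that $\sum_l\zeta_l\ge m\pi/2$ with prior probability at least $3/4$. By \eqref{eq:signal} and Lemma~\ref{lem:mix}(c),
\[
r^*(\nu)\ge\frac{m\pi\tau^2}{8}=\frac{\tau_0^2\,d\sqrt{md\Lambda}}{8n^2}\ge c\,\frac{s\sqrt{mu}}{n^2}.\qedhere
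\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\textbf{Part (i).} We bound the sum and the maximum of the excess variances separately. Split the first half of each sample into $B=\lceil C_0\lambda\rceil\ge2$ batches of size $n_0=\lfloor n/(2B)\rfloor$, where $C_0=C_0(\kappa)$ is chosen below. If the constant in the hypothesis is large enough, then $n_0\ge4sB$.

Run the following procedure for each $i\in\{1,2\}$ and each $\mathcal L\in\{[m],\{1\},\dots,\{m\}\}$. Start from $S=\emptyset$. In each of $B$ rounds, use a new batch to compute
\[
W_j=\sum_{l\in\mathcal L}D_i^{(l)}(S,\{j\}),\qquad j\notin S\cup\{i\}.
\]
Add to $S$ the set $\widehat J$ of the $s$ indices with the largest scores, or all remaining indices if there are fewer than $s$.

Let $\overline W_j$ be the mean of $W_j$ given the earlier batches. At most $4mnq$ scores are computed in total. Apply Lemma~\ref{lem:sum}(a) conditionally, with $u=\lambda+5$. With probability at least $1-4e^{-5}\ge1-e^{-2}/2$, all scores satisfy
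\[
|W_j-\overline W_j|\le\tfrac12\overline W_j+z,\qquad z=C\lambda\sqrt{|\mathcal L|}.
\]
Choose a candidate set $J^*\supseteq\mathcal N_i\setminus S$ with $|J^*|=|\widehat J|$. As $\widehat J$ has the largest total score,
\[
\sum_{j\in\widehat J}\overline W_j\ge\frac13\sum_{j\in J^*}\overline W_j-2sz .
\]
Write $\Psi(S)=\sum_{l\in\mathcal L}\Delta_i^{(l)}(S)$. Lemmas~\ref{lem:pop}(a) and~\ref{lem:one} give $\sum_{j\in J}\overline W_j\asymp n_0\{\Psi(S)-\Psi(S\cup J)\}$ for every candidate set $J$. Since $\Psi(S\cup J^*)=0$,
\[
\Psi(S\cup\widehat J)\le(1-c)\Psi(S)+Csz/n_0,
\]
where $c\in(0,1)$ does not depend on $C_0$. We have $\Psi(\emptyset)\le\kappa m$. Choose $C_0$ so that $(1-c)^B\kappa m\le1/n$. The final set then satisfies $\Psi(S)\le Cs\lambda^2\sqrt{|\mathcal L|}/n$.

Let $S_{i,l}$ be the union of the outputs for $\mathcal L=[m]$ and $\mathcal L=\{l\}$. By monotonicity,
\[
\sum_l\Delta_i^{(l)}(S_{i,l})^2\le\Big(\max_l\Delta_i^{(l)}(S_{i,l})\Big)\sum_l\Delta_i^{(l)}(S_{i,l})\le C\frac{s^2\lambda^4\sqrt m}{n^2}.
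\]
Moreover, $|S_{1,l}\cup S_{2,l}|\le4sB\le n/4$. Lemma~\ref{lem:test}, with the second half of each sample, completes the proof of (i).

\medskip\noindent
\textbf{Part (ii).} Here $n^*=o(n)$, so the first assertion follows from Corollary~\ref{cor:size}. For the second, we convert a graph on $2m$ vertices into a data set. Label the first $m$ vertices by $j\in\{3,\dots,q\}$ and the others by $l\in[m]$. Let $A_{jl}$ indicate the edges between the two halves. A planted clique meets the halves in sets $S$ and $\mathcal L$, whose sizes both lie in $[s/3,2s/3]$ with probability $1-o(1)$. Condition on such sets. If there is no planted clique, take $S=\mathcal L=\emptyset$.

Let $\varphi$ be the standard normal density and $\mu=1/\log m$. Let $f_1$ be the density of $N(\mu,1)$ conditioned to be at most $\mu^{-1}\log(3/2)$. The discarded mass is at most $e^{-c\log^2m}=o(m^{-2})$. On the retained set, $\varphi(x-\mu)\le\frac32\varphi(x)$. Hence $f_1\le2\varphi$ for large $m$, and $f_0=2\varphi-f_1$ is a density.

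Draw $G_{jl}$ from $f_{A_{jl}}$, independently given the graph. To draw from $f_b$, propose from $\varphi$ and accept with probability $f_b/(2\varphi)$. Each proposal is accepted with probability $1/2$, so allowing $m$ proposals per entry fails with total probability at most $m^22^{-m}$. Since $(f_0+f_1)/2=\varphi$, the array $G$ is within $o(1)$ in total variation of an array with independent entries $N(\mu\mathbf 1\{j\in S,l\in\mathcal L\},1)$. We analyse the rest of the construction for the latter array.

In group $l$, draw independent columns $x_1,x_2\sim N(0,I_n)$ and put $y=(x_1-x_2)/\sqrt2$. With probability at least $1-me^{-cn}=1-o(1)$, all groups have $\|y\|_2^2\le4n$. If this fails, output arbitrary data. Otherwise, with independent $g_{jl}\sim N(0,I_n)$, define the remaining columns by
\[
x_j=\frac{G_{jl}}{2\sqrt n}\,y+\Big(I_n-\frac{yy^\top}{4n}\Big)^{1/2}g_{jl}.
\]
Given the first two columns, these are independent with laws $N(\theta_{jl}y,I_n)$, where $\theta_{jl}=\mu\mathbf 1\{j\in S,l\in\mathcal L\}/(2\sqrt n)$. Up to $o(1)$ in total variation, the output is therefore a sample from the Gaussian model with
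\[
v^\top\Omega^{(l)}v=v_1^2+v_2^2+\sum_{j\ge3}\Big(v_j-\theta_{jl}\frac{v_1-v_2}{\sqrt2}\Big)^2,\qquad v\in\mathbb R^q .
\]

Without a planted clique this model is $P_0$. With one, put $\tau=|S|\mu^2/(4n)=o(1)$. The spectra tend to $1$ uniformly and the degree is $|S|+1\le s$, so the model lies in $\mathcal G$ for large $m$. For $l\in\mathcal L$ we have $\rho_{12}^{(l)}=\tau/(2+\tau)$. Since $3-\beta-\gamma/2>\eta$, for large $m$,
\[
\|\rho_{12}\|_2^2\ge\frac{c\,s^3}{n^2\log^4m}\ge s^\eta\frac{\sqrt m}{n}.
\]
A polynomial-time test succeeding at this separation would detect the clique with total error at most $2e^{-2}+o(1)<1/2$. This contradicts (PC).
\end{proof}

\subsection{Proof for Application}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Apply the test of Theorem~\ref{thm:main} to every pair with $\nu=2+2\log q$, and let $\widehat E$ consist of the rejected pairs. A union bound gives the upper estimate.

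Every estimator $\widehat E$ defines a test of the pair $\{1,2\}$, so $r_E^*\ge r^*(2)$. This accounts for the term $\Gamma(s\log q)/n^2$. For the other term, take $w=e_1$ and $h_l=\varepsilon_l\sqrt\tau\,e_j$. Here $j$ is uniform on $\{2,\dots,q\}$ and common to all groups, and $\tau$ is given by \eqref{eq:tau} with $\nu=2\log q$. Two independent copies of $j$ coincide with probability $1/(q-1)$, and $q\ge5$. Hence
\[
M\le1+\frac{\cosh^m(3n\tau)}{q-1}\le1+\frac q{q-1}\le e .
\]
Each model in the prior has an edge of strength $m\tau$. Apply Lemma~\ref{lem:mix}(c), with $\nu=2$, to the test that rejects when $\widehat E\ne\emptyset$. It gives
\[
r_E^*\ge m\tau\ge c\min\big\{m,\ (\sqrt{m\log q}+\log q)/n\big\}.
\]
Finally, because $m\ge1$, the rate tends to zero exactly when each term of $R(\log q)$ does. This is \eqref{eq:complexity}.
\end{proof}

\subsection{Proofs of Lemmas}\label{sec:lemmas}

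\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Principal submatrices, inverses and Schur complements of a positive definite matrix with spectrum in $[1/\kappa,\kappa]$ have their spectra in the same interval.

(a) Let $b=\Cov(X_J,X_i\mid X_S)$ and $V=\Cov(X_J\mid X_S)$. Then $\Delta_i(S,J)=b^\top V^{-1}b$ and $\sum_j\Delta_i(S,\{j\})=\sum_jb_j^2/V_{jj}$. Both are within a factor $\kappa$ of $\|b\|_2^2$.

(b) Let $O=[q]\setminus(S_1\cup S_2\cup\{1,2\})$. The regression of $X_i$ on all other variables has coefficients $-\omega_{ij}/\omega_{ii}$. The quantity $\Delta_i(S_i)$ is the smallest mean squared error in approximating this regression function by a linear function of $X_{S_i}$. Such a function has zero coefficients on $O$, so
\[
\Delta_i(S_i)\ge\kappa^{-3}\sum_{j\in O}\omega_{ij}^2,\qquad i=1,2 .
\]
Marginalizing out $X_O$ changes the entry $\omega_{ii'}$, for $i,i'\in\{1,2\}$, by $\Omega_{iO}\Omega_{OO}^{-1}\Omega_{Oi'}$. This is at most $\kappa^4\{\Delta_1(S_1)+\Delta_2(S_2)\}$ in absolute value. The claim follows because $(x,y,z)\mapsto-z/\sqrt{xy}$ is Lipschitz on $[1/\kappa,\kappa]^2\times[-\kappa,\kappa]$.
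\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We may assume $k\ge1$. Put $\sigma^2=\Var(X_i\mid X_{S\cup J})$ and $t=\Delta_i(S,J)/\sigma^2$, so that $1+t\le\kappa^2$. Set
\[
U=\frac{\RSS_i(S)-\RSS_i(S\cup J)}{\sigma^2},\qquad V=\frac{\RSS_i(S\cup J)}{\sigma^2},\qquad F=\frac U{U+V}.
\]
Then $D_i(S,J)=NF-k$. We use the classical description of the multiple correlation coefficient \cite{Fis}. Given the regressors, $U$ and $V$ are independent, $V\sim\chi^2_{N-k}$, and $U$ is noncentral $\chi^2_k$. The noncentrality is $\sigma^{-2}$ times the squared length of the regression mean after the columns in $S$ are projected out. It therefore equals $tW$ with $W\sim\chi^2_N$.

\emph{Mean.} We can represent $U$ as $\chi^2_{k+K}$, where $K/2$ is Poisson$(tW/2)$ given $W$. Then $\E[F\mid K]=(k+K)/(N+K)$, and
\[
a=(N-k)\,\E\frac K{N+K},\qquad\E K=Nt,\qquad\E K^2=2Nt+N(N+2)t^2 .
\]
Thus $0\le a\le\min\{N,Nt\}$. For $t>0$, the Cauchy--Schwarz inequality gives
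\[
a\ge(N-k)\frac{(\E K)^2}{\E[K(N+K)]}=\frac{(N-k)Nt}{(N+2)(1+t)}\ge\frac{Nt}{4\kappa^2}.
\]

\emph{Moments.} For $p>N$ it is enough that $|D_i(S,J)-a|\le N$. Let $p\le N$. Write $\bar U=k+Nt$ and $\bar V=N-k$ for the means, and put $\bar F=\bar U/(\bar U+\bar V)$. We have
\[
(\bar U+\bar V)(F-\bar F)=(1-F)(U-\bar U)-F(V-\bar V),\qquad\bar U+\bar V\ge N .
\]
Use $F\le\bar F+|F-\bar F|$. Since $|F-\bar F|\le1$, we also have $|F-\bar F||V-\bar V|\le\frac N2|F-\bar F|+\frac1{2N}(V-\bar V)^2$. It follows that
\begin{equation}\label{eq:F}
N|F-\bar F|\le2|U-\bar U|+2\bar F|V-\bar V|+(V-\bar V)^2/N .
\end{equation}
The standard bound $\|\chi^2_j-j\|_p\le C(\sqrt{jp}+p)$ gives $\|V-\bar V\|_{2p}\le C\sqrt{Np}$. Moreover, $U$ has the law of $tW+2\sqrt{tW}g_1+\sum_{j\le k}g_j^2$, where the $g_j$ are independent standard normal variables, independent of $W$. Since $t\le\kappa^2$, this gives $\|U-\bar U\|_p\le C(\sqrt{p\bar U}+p)$. Finally, $N\bar F^2\le\bar U\le C(k+a)$. Substituting in \eqref{eq:F} yields $\|N(F-\bar F)\|_p\le C(\sqrt{p(k+a)}+p)$. Replacing $\bar F$ by $\E F$ costs at most a factor $2$.
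\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\xi_l=D_l-a_l$ and $\xi'_l=D'_l-a_l$.

(a) Lemma~\ref{lem:one} and Lemma~\ref{lem:gbo} with $\alpha=1$ bound $|\sum_l\xi_l|$ by $C\{\sqrt{u(m+\|a\|_1)}+u\}$. Young's inequality gives the claim.

(b) Put $A=\|a\|_2$ and $v_l=s+a_l\in[1,2n]$. Then
\[
\sum_lD_lD'_l-A^2=\sum_la_l(\xi_l+\xi'_l)+\sum_lY_l,\qquad Y_l=\xi_l\xi'_l .
\]
By the same two lemmas, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:lin}
\Big|\sum_la_l(\xi_l+\xi'_l)\Big|\le C\big(A\sqrt{u\|v\|_\infty}+u\|a\|_\infty\big).
\end{equation}
The $Y_l$ are independent and centred, with $\|Y_l\|_p=\|\xi_l\|_p^2\le C(pv_l+\min\{p,n\}^2)$. Note also that $\|v\|_2\le s\sqrt m+A$.

\emph{Case $u\le n$.} Markov's inequality gives $\Pr[|Y_l|>y]\le e\cdot\exp(-c\min\{y/v_l,\sqrt y\})$. Hence $Y_l\mathbf 1\{|Y_l|\le v_l^2\}$ has $L_p$ norm at most $Cpv_l$, and $Y_l\mathbf 1\{|Y_l|>v_l^2\}$ has $L_p$ norm at most $Cp^2$. Centre both parts, and apply Lemma~\ref{lem:gbo} with $\alpha=1$ and $\alpha=1/2$ respectively. With probability at least $1-2e^{-u}$,
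\[
\Big|\sum_lY_l\Big|\le C\big(\sqrt u\,\|v\|_2+u\|v\|_\infty+u^2\big).
\]
Since $\|v\|_\infty\le u+A$, the sum of this bound and \eqref{eq:lin} is at most
\[
C\big(s\sqrt{mu}+u^2+uA+\sqrt u\,A^{3/2}\big)\le\tfrac12A^2+C\big(s\sqrt{mu}+u^2\big).
\]

\emph{Case $u>n$.} For integers $p\ge2$ we have $\min\{p,n\}^{2p}\le p^{p+2}n^{p-2}$, so $\E|Y_l|^p\le p!\,C^pv_l^2n^{p-2}$. Bernstein's inequality \cite[Theorem 2.10]{BLM} gives $|\sum_lY_l|\le C(\sqrt u\,\|v\|_2+un)$ with probability at least $1-2e^{-u}$. Since $\|a\|_\infty\le\|v\|_\infty\le2n$, the sum of this bound and \eqref{eq:lin} is at most
\[
C\big(s\sqrt{mu}+un+A\sqrt{un}\big)\le\tfrac12A^2+C\big(s\sqrt{mu}+un\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $S_l=(S_{1,l}\cup S_{2,l})\setminus\{1,2\}$, and let $\tilde\rho_l$ be the conditional correlation of variables $1$ and $2$ in group $l$ given those in $S_l$. On the event in the hypothesis, Lemma~\ref{lem:pop}(b) gives $\|\tilde\rho-\rho_{12}\|_2^2\le C\delta$. From the reserved observations compute
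\[
Q=\sum_lD_1^{(l)}(S_l,\{2\}).
\]
Condition on the sets. Each summand has $n/8\le N\le n$, and $\Delta_1^{(l)}(S_l,\{2\})=\tilde\rho_l^2\Var(X_1^{(l)}\mid X^{(l)}_{S_l})$. By Lemma~\ref{lem:one}, the conditional mean of $Q$ has order $n\|\tilde\rho\|_2^2$.

Put $r_0=\delta+(\sqrt{m\nu}+\nu)/n$ and apply Lemma~\ref{lem:sum}(a) with $u=\nu+1$. With total probability at least $1-e^{-\nu}$,
\[
c_1\|\rho_{12}\|_2^2-C_1r_0\le Q/n\le C_1\|\rho_{12}\|_2^2+C_1r_0,
\]
where $c_1,C_1$ depend only on $\kappa$. The test that rejects when $Q>C_1nr_0$ therefore succeeds at $(3C_1r_0/c_1,\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
(a) The eigenvalues belong to $\{1,1\pm\|h_l\|_2\}$, so they lie in $[1/\kappa,\kappa]$ and are at most $3/2$. Let $A=wh^\top+hw^\top$ and $A'=wh'^\top+h'w^\top$, and write $f_A$ for the density of $N(0,I+A)$. Since $(I+A)^{-1}+(I+A')^{-1}-I$ is positive definite, Gaussian integration gives $\int f_Af_{A'}/f_0=\det(I-AA')^{-1/2}$. Now $AA'=\langle h,h'\rangle ww^\top+hh'^\top$, so the determinant is $(1-\langle h,h'\rangle)^2$. Multiplying over observations and groups, and averaging over the two copies of the prior, gives the formula.

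(b) Put $x=\operatorname{artanh}z$. Then $|x|\le\frac32|z|$ and $1\mp z=e^{\mp x}/\cosh x$. Hence
\[
\tfrac12\big\{(1-z)^{-n}+(1+z)^{-n}\big\}=\cosh^n(x)\cosh(nx)\le\cosh(2nx)\le\cosh(3nz).
\]
By symmetry of $z$, we obtain $\E(1-z)^{-n}\le\E\cosh(3nz)=\cosh^H(3ny)$.

(c) Such a test would reject under $P_1$ with probability at least $\frac34(1-e^{-2})>0.64$. By the Cauchy--Schwarz inequality, this probability is at most $(Me^{-\nu})^{1/2}\le e^{-1/2}<0.61$.
\end{proof}

\end{document}
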